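# Cold Batch Neural Thompson Sampling: A Phase Transition in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural *Thompson sampling* (TS) is meant to extend *Bayesian optimization* (BO) to problems on which standard surrogates perform poorly, notably high-dimensional ones. However, its regret bounds rest on the maximum information gain, and they are vacuous whenever the budget is polynomial in the dimension $d$. We analyze batch TS in this regime, for an objective drawn from a *Gaussian process* (GP) on the sphere. For a class of kernels that contains the one-hidden-layer ReLU *neural tangent kernel* (NTK), we prove a phase transition in the factor $\beta$ that scales the posterior standard deviation. If $\beta<1$, then $O(d)$ noisy queries in a bounded number of growing batches find a fraction $\beta-\epsilon$ of the global maximum. This order of queries is optimal. If $\beta=1$, then a bounded number of batches with $o(d^2)$ queries cannot pass an explicit level, which for the NTK is about 56% of the maximum. If $\beta>1$, then a constant fraction of the maximum is lost at every polynomial budget, and for the NTK a relative error $\epsilon$ requires $d^{\Omega(\epsilon^{-4})}$ queries.

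## 1 Introduction

BO optimizes an expensive black-box function by fitting a surrogate model and using its uncertainty to choose queries. Its weak performance in high dimensions is a main reason for using *neural networks* (NNs) as surrogates. Building on Neural UCB [27] and Neural TS [26], Dai, Shu, Low and Jaillet [9] proposed *Sample-Then-Optimize Batch Neural TS* (STO-BNTS), which chooses each query by maximizing a freshly initialized and trained NN. They analyzed it as TS for a GP whose kernel is the NTK [15], and obtained a cumulative regret of $\widetilde O(T^{1-1/(2d)})$ after $T$ queries.

However, this leaves two questions open. Firstly, *does neural TS work in high dimensions?* For $T\le d^\kappa$, the information gain of the NTK is at least a constant (depending on $\kappa$) times $T$ (Appendix A). Bounds based on it therefore say nothing at any polynomial budget. Secondly, *how much should it explore?* The analysis of [9] multiplies the posterior standard deviation by a large factor $\beta_t$, whereas its experiments use $\beta_t=1$. In other bandit problems, factors below $1$ have been observed to help [6].

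We show that the answer to the first question is decided by the second. We call TS *cold*, *exact* or *hot* according to whether $\beta<1$, $\beta=1$ or $\beta>1$. Our contributions, stated for the one-hidden-layer ReLU NTK, are as follows:

- **Cold TS needs only linearly many queries.** For every $\epsilon>0$, batch TS with $\beta$ slightly below $1$ finds a fraction $1-\epsilon$ of the global maximum with $O(d)$ queries (Theorem 1). It uses no trust region, and no low-dimensional structure is assumed.
- **Hot TS needs superpolynomially many.** Any fixed inflation, however slight, forces linear cumulative regret at every polynomial budget and for all batch sizes (Theorem 2). This covers the schedule $\beta_t$ analyzed in [9].
- **The transition is discontinuous.** With the batch sizes under which cold TS approaches the maximum, exact TS stays below an explicit lower level (Theorem 3).

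## 2 Background

**Neural Tangent Kernel.** We consider kernels $\xi(\langle x,x'\rangle)$ on the unit sphere $\mathcal X\subset\mathbb R^d$, where $\xi(q)=\sum_{p\ge0}a_pq^p$ has nonnegative coefficients that do not depend on $d$. The NTK of a ReLU network with one hidden layer is [4]
$$\xi(q)=\tfrac1\pi\big(2q(\pi-\arccos q)+\sqrt{1-q^2}\big).\tag{1}$$

**Assumption 1.** $a_1,a_2>0$, and $\sum_pa_pp^\alpha<\infty$ for some $\alpha\in(0,1)$.

**Assumption 2.** $\xi$ is not a polynomial, $(\xi'')^{-1/2}$ is concave on $[0,1)$, and $q_*\xi''(q_*)=\xi'(q_*)$ for some $q_*\in(0,1)$.

Assumption 1 is in force throughout. It holds for ReLU NTKs of every depth and for the squared exponential kernel. Assumption 2 holds for (1), and for the Laplace kernel with length scale at least $\sqrt2$ (Appendix A).

**Problem Setting.** As in [9], the objective $f$ is drawn from the centered GP with this kernel. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is fixed. Batch $t$ consists of $B_t$ queries $x_t^i$, and $T$ is the total number of queries. The simple and cumulative regrets are
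$$S_T=\min_{t,i}\big(\max f-f(x_t^i)\big),\qquad R_T=\sum_{t,i}\big(\max f-f(x_t^i)\big).$$
We let $d\to\infty$. Then $\max f$ is of order $\sqrt d$, while $f$ is of order $1$ at a typical input.

**Maxima of GPs on the Sphere.** A *state* is a pair $(q,r)$ with $0\le q<1$ and $0\le r\le\xi'(q)$. Call $\omega:[q,1)\to(0,\infty)$ *admissible* if it is concave and nonincreasing. Define
$$J_\omega(q,r)=\frac12\Big(r\,\omega(q)+\int_q^1\Big(\xi''(s)\,\omega(s)+\frac1{\omega(s)}\Big)ds\Big),\qquad U(q,r)=\inf_\omega J_\omega(q,r).$$
Let $h_q$ be the centered GP with covariance $\xi_q(\langle w,w'\rangle)$, where $\xi_q(s)=\xi(q+s)-\xi(q)-\xi'(q)s$.

**Proposition 1** (Theorem 1 of [7], rescaled). *If $\xi$ is a polynomial and $b\in\mathbb R^d$ satisfies $|b|^2=rd$, then*
$$d^{-1/2}\,\mathbb E\max_{|w|^2=1-q}\big(\langle b,w\rangle+h_q(w)\big)\to U(q,r),$$
*and the infimum defining $U$ is attained.*

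Lemma 1 extends this to Assumption 1 and shows that the minimizer $\omega$ is unique. We write $\chi(q,r)$ for its value at $q$. In particular, $\max f/\sqrt d\to\mathrm{OPT}:=U(0,a_1)$. Under Assumption 2 (see Appendix D),
$$\mathrm{OPT}=E_*+\int_{q_*}^1\sqrt{\xi''(s)}\,ds,\qquad E_*:=\sqrt{q_*\xi'(q_*)}.\tag{2}$$

## 3 Tempered Batch Neural Thompson Sampling

**Algorithm 1.** For $t=1,2,\ldots$:

1. Compute the posterior mean $\mu_{t-1}$ and the posterior covariance from all earlier batches.
2. For $i=1,\ldots,B_t$, draw an independent centered GP $g_t^i$ with that covariance, and choose $x_t^i=\arg\max_{x\in\mathcal X}\,(\mu_{t-1}+\beta_tg_t^i)(x)$.
3. Query the batch.

This is the policy analyzed in the infinite-width proofs of [9]. It can be implemented by training infinite-width NNs from random initializations, provided that the targets are also perturbed with Gaussian noise [12].

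The following heuristic explains why $\beta=1$ is special. A query splits as $x=m+w$. The *center* $m$ lies in a small subspace singled out by the data, and $w$ is chosen to exploit the random function $g$. Let $q=|m|^2$, and let $r$ be the posterior variance per coordinate of $\nabla f(m)$.

A large batch reveals this gradient. The center then moves by a squared distance of about $\chi^2r/\beta^2$. The gradient at the new center has a posterior variance of about $\xi''\chi^2r/\beta^2$. Under Assumption 2 we have $\chi(q,0)^2\xi''(q)=1$, so each batch multiplies a small $r$ by $1/\beta^2$. For $\beta<1$, therefore, there is always another gradient to learn, until the center reaches the sphere.

## 4 Theoretical Results

### 4.1 Cold Thompson Sampling

Let $\beta_*=\inf_{q<1}\chi(q,0)^2\xi''(q)$. It equals $1$ under Assumption 2, and it is positive for ReLU NTKs of every depth (Appendix A).

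**Theorem 1** (Cold TS). *Let $0<\beta<1$ with $\beta\le\beta_*$, and let $\epsilon\in(0,1)$. There are integers $k$ and $\Gamma_0$, independent of $d$, with the following property. Fix an integer $\Gamma\ge\Gamma_0$, and run Algorithm 1 for $k$ batches with $\beta_t=\beta$ and $B_t=2^{\Gamma^t}d$. Then $T=O(d)$ and, for all large $d$, with probability at least $1-\epsilon$,*
$$S_T\le\big((1-\beta)\,\mathrm{OPT}+\epsilon\big)\sqrt d .$$

The proof is in Appendix C. The order of $T$ is optimal, since with $o(d)$ queries no algorithm finds a value above $o(\sqrt d)$. A second, lower temperature converts Theorem 1 into a bound on the cumulative regret.

**Corollary 1.** *Let Assumption 2 hold and let $\epsilon>0$. Run the batches of Theorem 1 with suitable parameters, and then continue with $\beta_t=1/2$ and arbitrary batch sizes. For all large $d$ and all $T$,*
$$\mathbb ER_T\le\epsilon\,T\sqrt d+C_\epsilon\,d^{3/2}.$$

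### 4.2 Hot Thompson Sampling

Under Assumption 2, define for each integer $\kappa\ge1$
$$c_\kappa=\sup_{q_*<q<1}\ \frac1{\sqrt{\xi''(q)}}\sum_{l\ge\kappa}\frac{\xi^{(l+1)}(q_*)}{l!}(q-q_*)^l\ >0 .$$

**Theorem 2** (Hot TS). *Let Assumption 2 hold, and let $\beta_t\ge\beta_0$ for a constant $\beta_0>1$. If $T=o(d^{\kappa+1})$, then for any batch sizes and every $c<c_\kappa$, with probability tending to $1$,*
$$S_T\ge c\sqrt d\qquad\text{and hence}\qquad R_T\ge c\,T\sqrt d .$$
*For the NTK (1), $c_\kappa=\Omega(\kappa^{-1/4})$.*

The proof is in Appendix D. The constant $c_\kappa$ does not depend on $\beta_0$, so the loss does not vanish as the inflation shrinks.

### 4.3 Exact Thompson Sampling

**Theorem 3** (Exact TS). *Let Assumption 2 hold and let $\beta_t\ge1$. If the number of batches is bounded and $T=o(d^2)$, then for every $\epsilon>0$, with probability tending to $1$,*
$$S_T\ge(\mathrm{OPT}-E_*-\epsilon)\sqrt d .$$

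The proof is in Appendix E.

### 4.4 Discussion

For the NTK (1), numerical evaluation of (2) gives $q_*\approx0.80$, $E_*\approx1.27$ and $\mathrm{OPT}\approx2.25$. Hence there is a batch schedule of total size $O(d)$ under which $\beta=0.99$ finds 98% of the maximum, while $\beta=1$ finds at most about 56% of it.

All three statements are asymptotic in $d$. The constants in Theorem 1 come partly from compactness and are not practical.

## 5 Related Works

The regret of sequential and batch TS for GPs is usually bounded through the information gain [8, 9, 16, 25], as it is for neural bandits [26, 27]. The works [14, 24] improve on this for smooth kernels in a fixed dimension, and [21] gives exact high-dimensional asymptotics for Gaussian linear bandits. We know of no earlier guarantee that brings TS within an arbitrary relative error of the maximum, for a nonparametric isotropic prior, with a fixed polynomial budget.

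Variance inflation is standard in frequentist analyses [2, 8] and can be necessary in the worst case [11]. Conversely, over-exploration by TS motivates satisficing [20] and trust regions [10].

Our prior is a spherical spin glass, as emphasized in [3], and the concavity in Assumption 2 is the condition of full replica symmetry breaking in [7]. Under this condition, purpose-built algorithms with access to derivatives are known to approach the maximum [13, 22]. Our results instead concern the queries that TS itself chooses.

Several of our tools have precedents:

- The decomposition into bands around a center is due to Subag [23].
- Lemma 7 is a version of the iterations in [3, 5, 13].
- Lemma 3 is in the spirit of Latała's bound [18] and its proof by smoothing [1].
- The matrix in Lemma 5 resembles the one in [19].
- Lemma 9 follows the Poincaré argument of [17].

## 6 Conclusion

For the one-hidden-layer ReLU NTK in high dimensions, slightly shrinking the posterior lets batch TS approach the maximum with linearly many queries. Slightly inflating it rules this out at every polynomial budget. Our analysis assumes infinite width and exact maximization of the acquisition function. We have not proved Theorem 1 for a constant batch size, and we leave open the behavior of exact TS with an unbounded number of batches.

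## Appendix A. Preliminaries

**Notation.** Let $\mathbb B$ be the unit ball and $\pi_V$ the orthogonal projection onto a subspace $V\subset\mathbb R^d$. Let $\mathcal H=\bigoplus_p(\mathbb R^d)^{\otimes p}$ and $\varphi(x)=(\sqrt{a_p}\,x^{\otimes p})_p$. We identify a coefficient vector $X$ with the function $X(x)=\langle X,\varphi(x)\rangle$ on $\mathbb B$, and write $\bar X=X/\sqrt d$. Thus $f$ is a standard Gaussian vector.

Let $\mathcal F_t$ be the history after $t$ batches, $n_t$ the number of queries in it, and $\Pi_t$ the projection onto the span of their features. Given $\mathcal F_t$, we have $f\sim\mathcal N(\mu_t,C_t)$ with $C_t=I-A_t$ and $0\preceq A_{t-1}\preceq A_t\preceq\Pi_t$. Given $\mathcal F_{t-1}$ and the inputs of batch $t$, we have $\mu_t-\mu_{t-1}\sim\mathcal N(0,A_t-A_{t-1})$. Hence $\mathbb E\|\mu_t\|^2\le n_t$. For a fresh $g\sim\mathcal N(0,C_t)$, put
$$\Phi_t(s)=\mathbb E\big[\max\nolimits_{\mathcal X}(\bar\mu_t+s\bar g)\mid\mathcal F_t\big].$$
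Then $\Phi_t(1)=\mathbb E[\max\bar f\mid\mathcal F_t]$. By Doob's inequality, it tends to $\mathrm{OPT}$ in probability, uniformly in $t$.

We use three standard facts.

- **(F1)** A supremum of Gaussian variables with bounded variances is within $\eta\sqrt d$ of its mean with probability $1-e^{-\Omega(d)}$. In particular, $\bar f(x_t^i)=\bar\mu_{t-1}(x_t^i)+o(1)$ simultaneously for polynomially many queries.
- **(F2)** By Jensen's inequality, expected suprema increase with the covariance.
- **(F3)** Let $X$ be centered Gaussian with covariance $\preceq I$, and let $X^D$ be its part of degree at most $D$. Then $\mathbb E\sup_{\mathbb B}|\bar X|=O(1)$ and $\mathbb E\sup_{\mathbb B}|\bar X-\bar X^D|\le\epsilon_D$, where $\epsilon_D\to0$ uniformly in $d$. With probability $1-e^{-\Omega(d)}$, the first two derivatives of $\bar X^D$ are $O_D(1)$ on $\mathbb B$, and those of $\bar X$ are $O(1)$ on any fixed smaller ball.

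(F3) follows from Dudley's inequality and nets, since $\|x^{\otimes p}-y^{\otimes p}\|^2\le4p^\alpha|x-y|^\alpha$. By Jensen's inequality, its bounds in expectation also hold for $\mu_t$.

**Lemma 1.** *Proposition 1 holds under Assumption 1, uniformly over states. The minimizer is unique, and $U$ and $\chi>0$ are continuous. Moreover, $|U(q,r)-U(q,\tilde r)|\le|r-\tilde r|^{1/2}$, and $U\to0$ uniformly as $q\to1$.*

*Proof.* The process $h_q$ has the law of a Taylor remainder of $f$. By (F3), truncating $\xi$ at degree $D$ changes the normalized expected maximum by at most $O(\epsilon_D)$. For the truncated kernel, these maxima are equicontinuous in $(q,r)$. The linear term contributes at most $\sqrt{r(1-q)}\le\sqrt{\xi(1)-\xi(q)}$. So the maxima converge uniformly to a continuous limit $\lim_DU^D$ with the last two stated properties. Clearly $U^D\le U$.

An admissible function satisfies $\omega(s)\ge\omega(q)\frac{1-s}{1-q}$, and $\xi''\ge2a_2$. Hence admissible functions with bounded $J_\omega$ are bounded and locally equi-Lipschitz, as long as $q$ stays away from $1$. Any sequence of them has a locally uniformly convergent subsequence, to which Fatou's lemma applies. Applied to the minimizers for the truncated kernels, this shows that $U=\lim_DU^D$ and that the infimum is attained. Strict convexity of $J_\omega$ in $\omega$ gives uniqueness. Applied to the minimizers at a convergent sequence of states, the same argument gives continuity of $\chi$. ∎

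At $q=1$ we set $U$, $J_\omega$ and $r\chi$ to zero.

**Definition 1.** A *move* $(\Delta,\delta)$ from the state $(q,r)$, where $0\le\Delta\le r$ and $0\le\delta\le1-q$, leads to
$$q'=q+\delta,\qquad r'=r-\Delta+\xi'(q')-\xi'(q).$$

**Lemma 2.** *For every move and every admissible $\omega$ with $J_\omega(q,r)<\infty$,*
$$J_\omega(q,r)-J_\omega(q',r')\ge\frac12\Big(\Delta\,\omega(q)+\int_q^{q'}\frac{ds}{\omega(s)}\Big).\tag{3}$$
*If $q'<1$, then with $\chi=\chi(q,r)$ and $\chi'=\chi(q',r')$,*
$$\tfrac12(\chi\Delta+\delta/\chi)\le U(q,r)-U(q',r')\le\tfrac12(\chi'\Delta+\delta/\chi').\tag{4}$$

*Proof.* Since $\omega$ is nonincreasing, $r'\omega(q')\le(r-\Delta)\omega(q)+\int_q^{q'}\xi''\omega$. This gives (3), with equality if $\omega$ is constant on $[q,q']$. For the lower bound in (4), take the minimizer at $(q,r)$. For the upper bound, extend the minimizer at $(q',r')$ to the left by a constant. ∎

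**Examples.** ReLU NTKs of every depth have $a_1,a_2>0$ and $\xi(1)-\xi(q)\sim c\sqrt{1-q}$ [4], and so does the Laplace kernel. This implies Assumption 1. As the derivatives of $\xi$ are monotone, it also gives $\xi'\asymp(1-q)^{-1/2}$ and $\xi''\asymp(1-q)^{-3/2}$. Thus $q\xi''-\xi'$ changes sign, and $q_*$ exists.

For (1), put $s=1-q^2$. Then $(\xi'')^{-1/2}=\sqrt\pi\,s^{1/4}\big(\tfrac s{1+2s}\big)^{1/2}$. This is concave and increasing in $s$, hence concave in $q$.

For the Laplace kernel with length scale $\rho$, put $y=\sqrt{2(1-q)}/\rho$. Then $(\xi'')^{-1/2}\propto y^{3/2}e^{y/2}(1+y)^{-1/2}$. Concavity in $y^2$ is equivalent to
$$\frac{y^2(2+y)}{2(1+y)^2}+\Big(\frac12+\frac{y^2}{2(1+y)}\Big)^2\le1 .$$
The left side is increasing and equals $15/16$ at $y=1$. So Assumption 2 holds for $\rho\ge\sqrt2$.

Under Assumption 2, the function $(\xi'')^{-1/2}$ is admissible and minimizes the integrand of $J_\omega(q,0)$ pointwise. Hence
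$$\chi(q,0)=\xi''(q)^{-1/2},\qquad U(q,0)=\int_q^1\sqrt{\xi''},\qquad\beta_*=1.\tag{5}$$
For deep NTKs, the test function $(1-s)^{3/4}$ gives $(1-q)/\chi(q,0)\le2U(q,0)=O((1-q)^{1/4})$, so $\beta_*>0$.

Finally, there are $T\le d^\kappa$ inputs whose pairwise inner products are at most $d^{-1/3}$ in absolute value. For any fixed $p>3\kappa$ and large $d$, their Gram matrix is $\succeq a_pI/2$. This proves the claim about the information gain in Section 1.

## Appendix B. Structure of the Posterior

We show that after $o(d^2)$ queries, the posterior is described by a small subspace and by the gradient variance learned there.

Fix a degree $D$ and $\tau\in(0,1)$. For a finite-rank $N\succeq0$ on $\mathcal H$, define the quadratic form
$$Q_N(w)=\sum_{p\le D}\sum_{j\le p}\operatorname{tr}\big(NE_{p,j}(w)\big),$$
where $E_{p,j}(w)$ acts on $(\mathbb R^d)^{\otimes p}$ as $ww^\top$ on the $j$th factor and as the identity on the others. Let $\operatorname{heavy}(N)$ be the span of its eigenvectors with eigenvalue at least $\tau d$. Then $\dim\operatorname{heavy}(N)\le D\operatorname{tr}N/(\tau d)$. Moreover,
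$$\operatorname{tr}\big(N\,(R_1\otimes\cdots\otimes R_p)\big)\le\tau d\tag{6}$$
whenever $p\le D$, $0\preceq R_j\preceq I$, and some $R_j$ equals $ww^\top$ with $w\perp\operatorname{heavy}(N)$.

For a subspace $V$, let $P_0,P_1,P_2$ project onto the tensors of degree at most $D$ with, respectively, zero, one, and at least two factors in $V^\perp$. For $m\in V$ and $w\perp V$, we have $(P_0X)(m+w)=X^D(m)$ and $(P_1X)(m+w)=\langle\nabla X^D(m),w\rangle$.

**Lemma 3.** *Let $\Pi$ be a projection of rank $o(d^2)$, let $V\supset\operatorname{heavy}(\Pi)$, and let $X$ be centered Gaussian with covariance $\preceq\Pi$. For large $d$, $\mathbb E\sup_{\mathbb B}|P_2X|=O_D(\sqrt{\tau d})$.*

*Proof.* By (F2), take $X\sim\mathcal N(0,\Pi)$. It suffices to bound $\mathbb E\sup\langle X,u_1\otimes\cdots\otimes u_p\rangle$ over $u_j\in\mathbb B$, with two prescribed factors in $V^\perp$. Let $(u_j)$ attain the supremum, and put $\tilde u_j=u_j+z_j/\sqrt{\tau d}$ with independent standard Gaussian $z_j$.

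The mutual information between $X$ and $\tilde u$ is at most $p\tau d/2$. The Gaussian entropy inequality therefore gives $\mathbb E\|\mathbb E[X\mid\tilde u]\|^2\le p\tau d$. Hence
$$\mathbb E\langle X,\otimes_ju_j\rangle=\mathbb E\langle X,\otimes_j\tilde u_j\rangle\le\sqrt{p\tau d}\;\big(\mathbb E\|\Pi\otimes_j\tilde u_j\|^2\big)^{1/2}.$$
Expand the last expectation according to which factors are noise. The term without noise is at most $1$. A term with one noise factor retains a factor in $V^\perp$, so it is at most $1$ by (6). Every other term is at most $\operatorname{rank}\Pi/(\tau d)^2=o(1)$. ∎

**Lemma 4.** *Fix $k$ and $\eta\in(0,1)$, and consider $k$ batches with $T=o(d^2)$. There are constants $D$ and $C$ depending only on $\xi,k,\eta$, adapted subspaces $\{0\}=V_0\subset W_1\subset V_1\subset\cdots\subset W_k\subset V_k$, and adapted functions $0=v_0\le\cdots\le v_k$ on $\mathbb B$ with*
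$$r_t(m):=\xi'(|m|^2)-v_t(m)\ge0,$$
*such that for large $d$, with probability at least $1-\eta$, the following hold for all $t\le k$.*

*(a) $\dim V_t\le Cn_t/d$.*

*(b) For $x\in\mathbb B$, $|\bar\mu_t(x)-\bar\mu_t(\pi_{V_t}x)|\le\eta$. Also $|v_t(x)-v_t(\pi_Vx)|\le\eta^2$ for $V\in\{W_t,V_t\}$.*

*(c) For $m\in W_t\cap\mathbb B$ and $0\le\delta\le1-|m|^2$,*
$$\Big|\max_{w\perp W_t,\ |w|^2=\delta}\bar\mu_t(m+w)-\bar\mu_{t-1}(m)-\sqrt{(v_t(m)-v_{t-1}(m))\,\delta}\,\Big|\le\eta .$$

*(d) There is an $\mathcal F_t$-measurable operator $0\preceq K\preceq I$ of rank at most $D^2(1+\dim V_t)^Dd$ with the following property. Let $G$ be a fresh standard Gaussian vector, $g=C_t^{1/2}G$ and $\ell=C_t^{1/2}KG$. With conditional probability $1-e^{-\Omega(d)}$, for all $m\in V_t\cap\mathbb B$ and $\theta\in\{0,\sqrt\eta\}$,*
$$\Big|\max_{x\in\mathcal X,\ \pi_{V_t}x=m}(\bar g-\theta\bar\ell)(x)-U\big(|m|^2,(1-\theta)^2r_t(m)\big)\Big|\le\eta .$$

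*Proof.* We choose $D$ large and then $\tau$ small. By (F3) and Markov's inequality, we may replace each function by its part of degree at most $D$, at an arbitrarily small cost. Define
$$W_t=V_{t-1}+\operatorname{heavy}(\Pi_t),\qquad V_t=W_t+\operatorname{heavy}(\mu_t\otimes\mu_t),\qquad v_t(m)=\frac1d\sum_e\big\|A_t^{1/2}\partial_e\varphi^D(m)\big\|^2,$$
where $e$ runs over an orthonormal basis of $m^\perp$. Each summand is at most $\xi'(|m|^2)$. Adding or removing $o(d)$ directions changes $v_t$ by $o(1)$.

(a) This follows from $\mathbb E\|\mu_t\|^2\le n_t$ and Markov's inequality. In particular, $\dim V_t=o(d)$, so nets of $V_t\cap\mathbb B$ with fixed mesh have $e^{o(d)}$ points. By (F1), (F3) and Lemma 1, it therefore suffices to compute the expectations in (c) and (d) for a fixed $m$.

(b) Let $w=x-\pi_Vx$. The vectors $\varphi^D(x)-\varphi^D(\pi_Vx)$ and $\partial_e\varphi^D(x)-\partial_e\varphi^D(\pi_Vx)$ are sums of boundedly many product tensors with a factor $w$. By (6), both differences in (b) are $O_D(\sqrt\tau)+o(1)$. The same holds for every larger subspace $V$.

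(c) By (b), $\bar\mu_{t-1}(m+w)$ is close to $\bar\mu_{t-1}(m)$. Condition on $\mathcal F_{t-1}$ and the inputs of batch $t$, which determine $W_t$. Then $X=\mu_t-\mu_{t-1}$ is centered Gaussian with covariance $\preceq\Pi_t$. With $V=W_t$, the part $P_2X$ is small by Lemma 3, and $X^D(m)$ has bounded variance. Finally,
$$\mathbb E|\pi_{W_t^\perp}\nabla X^D(m)|^2=d\,\big(v_t(m)-v_{t-1}(m)\big)+o(d).$$
Maximizing the linear term over $w$ gives (c).

(d) Take $V=V_t$, drop the index $t$, and put $\nu=\sqrt\tau$. Let
$$K=C^{1/2}P_1(P_1CP_1+\nu)^{-1}P_1C^{1/2}.$$
Then $0\preceq K\preceq I$, and its rank is at most that of $P_1$. We have $\ell=CY$, where $Y=(P_1CP_1+\nu)^{-1}P_1g$ has covariance $\preceq P_1/\nu$. Hence
$$\ell^D-P_1g=-\nu Y-P_0AY-P_2AY .$$
After division by $\sqrt d$, these terms have expected suprema $O(\sqrt\nu)$, $o(1)$ and $O_D(\sqrt{\tau/\nu})$. Here we used, in turn, (F3), $\dim V=o(d)$ and Lemma 3. So we may replace $\ell$ by $P_1g$.

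The covariance of $(P_1+P_2)g$ differs from $P_1CP_1+P_2$ by an operator lying between $-N$ and $N$, where
$$N=\nu P_1+(1+1/\nu)P_2AP_2 .$$
By (F2) and Lemma 3, exchanging the two covariances changes normalized expected maxima by $O_D(\tau^{1/4})$. Under the second covariance, the $P_2$ part is $h_{|m|^2}$ for the truncated kernel $\xi^D$. The $P_1$ part is an independent linear function whose gradient has squared norm $d\,((\xi^D)'(|m|^2)-v_t(m))+o(d)$. Add back an independent copy of the terms of degree above $D$, at a cost of $O(\epsilon_D)$, and apply Lemma 1. ∎

## Appendix C. Proof of Theorem 1

Write $\Phi_t=\Phi_t(\beta)$. We show that the increments of $\Phi_t$ stay bounded below until TS chooses points at which the random function $g$ contributes almost nothing. The first lemma says that a batch learns every low-rank part of $g$ that TS exploits.

**Lemma 5.** *Condition on $\mathcal F_t$. Let $x$ maximize $\mu_t+\beta C_t^{1/2}G$, and let $\ell=C_t^{1/2}KG$, where $0\preceq K\preceq I$ has rank at most $R$. Then*
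$$\mathbb E[\Phi_{t+1}\mid\text{inputs of batch }t+1]\ge\Phi_t+(1-\beta)\,\mathbb E\bar\ell(x)-Z,$$
*where $Z\ge0$ and $\mathbb EZ\le R\sqrt{(\xi(1)+\sigma^2)/(dB_{t+1})}$.*

*Proof.* Put $\psi(x)=C_t^{1/2}\varphi(x)$ and $M=\mathbb E[\psi(x)\otimes G]$. This operator is Hilbert–Schmidt by Bessel's inequality. It is symmetric and positive semidefinite, because $\beta M$ is the Hessian at $0$ of the convex function $z\mapsto\mathbb E\max(\mu_t+\beta C_t^{1/2}(G+z))$. Let $(\lambda_j,u_j)_{j\le R}$ be its leading eigenpairs. Then $\mathbb E\ell(x)=\operatorname{tr}(KM)\le\sum_j\lambda_j$.

Write $f=\mu_t+C_t^{1/2}F$ with $F$ standard Gaussian, and let $\Sigma$ be the posterior covariance of $F$ after the batch. Given the inputs of the batch, the next acquisition function has the law of
$$\mu_t+C_t^{1/2}\big(I-(1-\beta^2)\Sigma\big)^{1/2}G .$$
Evaluate it at $x=x(G)$. Since $\sqrt{1-(1-\beta^2)s}\ge\beta+(1-\beta)(1-s)$ on $[0,1]$, its expected maximum exceeds $\sqrt d\,\Phi_t$ by at least
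$$(1-\beta)\operatorname{tr}((I-\Sigma)M)\ge(1-\beta)\sum_j\lambda_j\big(1-\langle u_j,\Sigma u_j\rangle\big).$$

Let $G_i,x_i,y_i$ be the draws, queries and observations of the batch, and let $B=B_{t+1}$. For $\lambda_j>0$, the estimator
$$\frac1{B\lambda_j}\sum_i\langle G_i,u_j\rangle\big(y_i-\mu_t(x_i)\big)$$
has conditional mean $\langle F,u_j\rangle$ given $F$. Its mean squared error is at most $(\xi(1)+\sigma^2)/(B\lambda_j^2)$. So $\mathbb E\langle u_j,\Sigma u_j\rangle$ is at most the minimum of this number and $1$, and
$$\lambda_j\,\mathbb E\langle u_j,\Sigma u_j\rangle\le\sqrt{(\xi(1)+\sigma^2)/B}.$$
Take $Z=d^{-1/2}\sum_j\lambda_j\langle u_j,\Sigma u_j\rangle$. ∎

The *gain* of a move is $\sqrt{\Delta\delta}+\beta U(q',r')-\beta U(q,r)$. A move is *$\eta$-optimal* if changing $\delta$ alone cannot raise its gain by more than $\eta$. The next lemma says that progress creates new uncertainty. Below, $o_\eta(1)$ tends to zero with $\eta$.

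**Lemma 6.** *Let $\lambda=4/(3+\beta)>1$. There is $\iota>0$ such that every $\eta$-optimal move with $U(q',r')\ge\epsilon/4$ satisfies*
$$(1-\beta)\,r'\chi'\ge\min\{\lambda\cdot\mathrm{gain},\ \iota\}-o_\eta(1).$$

*Proof.* By Lemma 1, the moves with $U(q',r')\ge\epsilon/4$ form a compact set on which $q'<1$. So it suffices to treat $\eta=0$.

Increasing $\delta$ slightly cannot raise the gain. By the upper bound in (4), this forces $\Delta\le\beta^2\delta/\chi'^2$. If $\delta=0$, the gain is zero and we are done.

Otherwise, note that $\xi''(q)\delta\le r'$ and $r\le r'+\Delta$. So as $r'\to0$, the numbers $\delta,\Delta,r$ tend to zero uniformly, and both $\chi$ and $\chi'$ equal $\chi_0+o(1)$, where $\chi_0=\chi(q,0)$. Put $s=\chi_0\sqrt{\Delta/\delta}\le\beta+o(1)$. The function $s-\frac\beta2(s^2+1)$ increases on $[0,1/\beta]$, so the lower bound in (4) gives
$$\mathrm{gain}\le\frac\delta{\chi_0}\Big(\frac{\beta(1-\beta^2)}2+o(1)\Big)\le(1-\beta)\,r'\chi'\Big(\frac{\beta}{\chi_0^2\,\xi''(q)}\cdot\frac{1+\beta}2+o(1)\Big).$$
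Since $\beta\le\beta_*$ and $\lambda(1+\beta)/2<1$, we get $(1-\beta)r'\chi'\ge\lambda\cdot\mathrm{gain}$ whenever $r'$ is below some $r_0>0$. For $r'\ge r_0$, the left side is bounded below by a positive constant $\iota$. ∎

**Proof of Theorem 1.** Choose $p>0$ with $(1-p)\lambda>1$, and put
$$c=\min\big\{\iota/\lambda,\ (1-\beta)\,a_1\chi(0,a_1)/2\big\},\qquad k=\lceil\mathrm{OPT}/c\rceil+2 .$$
Take $\eta$ small, and work on the event of Lemma 4.

*Step 1: the center of a query.* Define on $\mathbb B$
$$\Psi_t(m)=\bar\mu_t(m)+\beta\,U(|m|^2,r_t(m)).$$
By (b), (d) and (F1), $\Phi_t=\max_{V_t\cap\mathbb B}\Psi_t+O(\eta)$. By (b) and Lemma 2 with $\Delta=0$, projecting onto $V_t$ lowers $\Psi_t$ by at most $O(\eta)$. Hence
$$\Phi_t=\sup\nolimits_{\mathbb B}\Psi_t+O(\eta).\tag{7}$$
Let $x$ maximize $\mu_t+\beta g$, and let $m'=\pi_{V_t}x$. With conditional probability $1-e^{-\Omega(d)}$,
$$\Phi_t-\eta\le\bar\mu_t(x)+\beta\bar g(x)\le\Psi_t(m')+O(\eta)\le\Phi_t+O(\eta).$$
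So $m'$ maximizes $\Psi_t$ up to $O(\eta)$, and $\bar g(x)=U(|m'|^2,r_t(m'))+O(\eta)$.

*Step 2: the last move.* For $t\ge1$, let $m=\pi_{W_t}m'$. Consider the move from $(|m|^2,r_{t-1}(m))$ with
$$\Delta=v_t(m)-v_{t-1}(m),\qquad\delta=|m'-m|^2 .$$
It ends at $q'=|m'|^2$ and, by (b), at $r'=r_t(m')+O(\eta^2)$ if $q'<1$.

By (b) and (c), for every length of $w\perp W_t$, the largest value of $\Psi_t(m+w)$ equals $\Psi_{t-1}(m)$ plus the corresponding gain, up to $O(\eta)$. So this move is $O(\eta)$-optimal. By (7) at time $t-1$, its gain is at least $\Phi_t-\Phi_{t-1}-O(\eta)$. For $t=0$, we simply have $(q',r')=(0,a_1)$.

*Step 3: the next increment.* Apply (d) with $\theta=\sqrt\eta$, and then the lower bound in (4) with $\delta=0$:
$$\theta\bar\ell(x)\ge U(q',r')-U(q',(1-\theta)^2r')-O(\eta)\ge(\theta-\theta^2/2)\,r'\chi'-O(\eta).$$
As $r'\chi'\le2U(q',r')$ is bounded, $\bar\ell(x)\ge r'\chi'-O(\sqrt\eta)$. The exceptional event contributes $o(1)$ to $\mathbb E\bar\ell(x)$, by (F1) and (F3).

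By (a), the error in Lemma 5 satisfies $\mathbb EZ=O_\eta(2^{D\Gamma^t-\Gamma^{t+1}/2})$. This is at most $\eta^2$ once $\Gamma\ge\Gamma_0$. Given the inputs of the batch, $\Phi_{t+1}$ concentrates around its mean, since it is an $O(d^{-1/2})$-Lipschitz function of a standard Gaussian vector. So, outside an event of probability $O(k\eta)$, for all $t<k$,
$$\Phi_{t+1}-\Phi_t\ge(1-\beta)\,\mathbb E[r'\chi'\mid\mathcal F_t]-O(\sqrt\eta).\tag{8}$$

*Step 4: induction.* By (8), $\Phi_1-\Phi_0\ge c$. Let $p_t=\mathbb P(\bar g(x)\le\epsilon/2\mid\mathcal F_t)$. Suppose that $\Phi_t-\Phi_{t-1}\ge c$ and $p_t\le p$. By Step 1, $U(q',r')\ge\epsilon/4$ with conditional probability at least $1-p-o(1)$. Step 2, Lemma 6 and (8) then give
$$\Phi_{t+1}-\Phi_t\ge(1-p)\lambda c-o_\eta(1)\ge c .$$

This cannot continue up to time $k$, because $\Phi_k\le\Phi_k(1)=\mathrm{OPT}+o(1)$. So there is a first $t\in\{1,\ldots,k-1\}$ with $p_t>p$, and at that time $\Phi_t\ge\Phi_0=\beta\,\mathrm{OPT}+o(1)$. With probability $1-o(1)$, batch $t+1$ contains a query with $\bar g(x)\le\epsilon/2$. That query satisfies
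$$\bar\mu_t(x)\ge\beta\,\mathrm{OPT}-\epsilon/2-2\eta .$$
By (F1), $\bar f(x)=\bar\mu_t(x)+o(1)$. Taking $\eta$ small enough completes the proof. ∎

**Proof of Corollary 1.** The process $\max\bar\mu_t$ is a submartingale. Apply the last display with $\beta$ close to $1$ and a small enough accuracy parameter. This gives $\mathbb E[\max\bar f-\max\bar\mu_t]\le\epsilon/2$ for all $t\ge k$. If $x$ maximizes $\mu_t+g/2$, then
$$\mu_t(x)\ge2\max(\mu_t+g/2)-\max(\mu_t+g).$$
Taking expectations gives $\mathbb E[\max f-f(x)]\le2\,\mathbb E[\max f-\max\mu_t]\le\epsilon\sqrt d$. The first $k$ batches cost $O(d^{3/2})$. ∎

For the necessity of $\Omega(d)$ queries, note that $\mu_t(x)\le\sqrt{\xi(1)}\,\|\mu_t\|$ and that $\mathbb E\max_t\|\mu_t\|^2\le4T$ by Doob's inequality. Then apply (F1).

## Appendix D. Proof of Theorem 2

We construct a random family of nearly optimal points that polynomially many queries cannot cover. Inflation makes its unexplored members look better than the true maximum.

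**A path of orthogonal steps.** Fix $0=q_0<q_1<\cdots<q_n<1$. Put $\delta_j=q_{j+1}-q_j$, $\Delta_0=a_1$, and $\Delta_j=\xi'(q_j)-\xi'(q_{j-1})$ for $j\ge1$. Start at $m_0=0$. At $m_j$, observe $\nabla f(m_j)$ and set $m_{j+1}=m_j+\sqrt{\delta_j}\,e_j$, where $e_j$ is chosen in one of two ways:

- In a *gradient step*, $e_j$ is the normalized component of $\nabla f(m_j)$ orthogonal to all earlier directions and gradients.
- In a *random step*, $e_j$ is a uniform unit vector orthogonal to all of these and to $\nabla f(m_j)$.

This path is used only in the analysis.

**Lemma 7.** *Given the path up to the observation at $m_j$, the remainder $f(m_j+w)-f(m_j)-\langle\nabla f(m_j),w\rangle$, for $w\perp m_1,\ldots,m_j$, has the law of $h_{q_j}$. The vector normalized in gradient step $j$ has length $(1+o(1))\sqrt{\Delta_jd}$. In probability,*
$$\bar f(m_n)\to\sum_{\text{gradient steps }j}\sqrt{\Delta_j\delta_j}.$$

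*Proof.* For $i\le j$, the covariance of $f(m_j+w)$ with $\nabla f(m_i)$ is $\xi'(q_i)(m_j+w)$, which is affine in $w$. So the remainder is uncorrelated with all observations and keeps its prior law, which is that of $h_{q_j}$. Its value at $\sqrt{\delta_j}e_j$ has bounded variance. Its gradient there has independent $\mathcal N(0,\Delta_{j+1})$ coordinates in the directions orthogonal to everything seen so far. The other claims follow. ∎

Fix $q\in(q_*,1)$. We use the following path.

1. Take $s$ gradient steps with $q_{j+1}=\xi'(q_j)/\xi''(q_*)$, and call the endpoint $m$.
2. Take one random step and then gradient steps, all of the same small size, up to a point $m+u$ with $|m+u|^2=q$.

The line $y\mapsto y\,\xi''(q_*)$ is tangent to the strictly convex function $\xi'$ at $q_*$, so $q_s\uparrow q_*$ as $s\to\infty$. In the first stage, $\Delta_j=\xi''(q_*)\delta_j$. By Lemma 7, for any $\eta>0$ we can choose $s$ and the step size so that, with probability $1-o(1)$,
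$$\bar f(m+u)\ge E_*+\int_{q_*}^q\sqrt{\xi''}-\eta.\tag{9}$$
Maximizing the remainder at $m+u$ adds $U(q,0)$. By (5), this proves "$\ge$" in (2). The admissible function
$$\omega_*(y)=\xi''(\max\{y,q_*\})^{-1/2}$$
proves "$\le$", and hence $J_{\omega_*}(0,a_1)=\mathrm{OPT}$.

The point $m$ is a function of $f$. The vector $u$ also depends on the direction of the random step, which we call the *seed*.

**Lemma 8.** *With probability $1-o(1)$, $u$ agrees with an $O(1)$-Lipschitz, $\mathbb B$-valued function of the seed, where the function depends on $f$. If $u,u'$ come from the same $f$ and independent seeds, then $\langle u,u'\rangle\to0$ in probability.*

*Proof.* By (F3), we may assume that $\nabla\bar f$ is bounded and Lipschitz on the ball of radius $\sqrt q$. Consider the seeds for which every normalized vector has at least half its typical length. On these seeds, each step is Lipschitz in the earlier ones. Kirszbraun's theorem gives the first claim.

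The second stage is a path for the remainder $h=h_{q_s}$, whose covariance function $\zeta=\xi_{q_s}$ satisfies $\zeta'(0)=0$. Run it with the first seed, and let $W$ be the span of its directions and of the gradients of $h$ that it observes. Run a modified second path inside $W^\perp$, starting from the projected and renormalized second seed. This path depends only on that seed and on $h|_{W^\perp}$.

Fix $e\in W$ and $w\perp W$. The restriction $h|_{W^\perp}$ is uncorrelated with $\partial_eh(w)$ and with the observations of the first path. For a point $a$ of the first path,
$$\operatorname{Cov}\big(\partial_eh(w),\nabla h(a)\big)=\zeta''(0)\langle e,a\rangle\,w .$$
So, given both paths, the mean of $\partial_eh(w)$ is a linear combination of the numbers $\langle\nabla h(a),w\rangle$, all of which vanish. Its variance is bounded.

Thus $\pi_W\nabla\bar h=o(1)$ along the modified path, and the projection changes the seed by $o(1)$. By the Lipschitz bounds, the true second path is within $o(1)$ of the modified one, which is orthogonal to $u$. ∎

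**Lemma 9.** *Let $u\in\mathbb B$ be an $O(1)$-Lipschitz function of a uniform point on a sphere of dimension at least $d/2$, and let $u'$ be an independent copy. For $N\succeq0$ on $(\mathbb R^d)^{\otimes l}$,*
$$\mathbb E\langle u^{\otimes l},Nu^{\otimes l}\rangle=O_l\big(\|N\|\,\mathbb E|\langle u,u'\rangle|+d^{-l}\operatorname{tr}N\big).$$

*Proof.* The case $l=0$ is trivial. For $l\ge1$, write $N=\sum_iN_i\otimes N_i$ and apply the Poincaré inequality to each $\langle N_i,u^{\otimes l}\rangle$. This gives
$$\mathbb E\langle u^{\otimes l},Nu^{\otimes l}\rangle\le\|N\|\,\mathbb E\langle u,u'\rangle^l+O_l(1)\sum_{j\le l}\mathbb E\langle u^{\otimes(l-1)},N^{(j)}u^{\otimes(l-1)}\rangle,$$
where $N^{(j)}$ is $1/d$ times the partial trace of $N$ over factor $j$. Since $\|N^{(j)}\|\le\|N\|$ and $\operatorname{tr}N^{(j)}=\operatorname{tr}N/d$, induction completes the proof. ∎

For $\beta_1>1$, put $\nu=\sqrt{\beta_1^2-1}$ and
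$$\Lambda(f)=\inf_\Pi\ d^{-1/2}\,\mathbb E_G\max\nolimits_{\mathcal X}\big(f+\nu(I-\Pi)G\big).$$
Here $G$ is an independent standard Gaussian vector, and $\Pi$ ranges over all projections of rank at most $T$.

**Lemma 10.** *Let $T=o(d^{\kappa+1})$ and $c<c_\kappa$. If $\beta_1>1$ is close enough to $1$, then $\Lambda(f)\ge\mathrm{OPT}+(\beta_1-1)c$ with probability tending to $1$.*

*Proof.* Run the path to $m+u$ and observe the gradient there. Let $\mathcal Z$ be the orthogonal complement of all its directions and gradients, and let $z$ be standard Gaussian in $\mathcal Z$. For a small $\delta>0$, let $x$ maximize $f$ over the points of $\mathcal X$ of the form
$$m+u+\sqrt\delta\,z/|z|+w,\qquad w\in\mathcal Z,\quad w\perp z .$$
This corresponds to the move $(0,\delta)$ from the state $(q,0)$. By Lemmas 1 and 7, together with (4), (5) and (9), with probability $1-o(1)$,
$$\mathbb E[\bar f(x)\mid f]\ge\mathrm{OPT}-2\eta-\frac\delta{2\chi'}.\tag{10}$$
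Here $\chi'\to\chi_0:=\xi''(q)^{-1/2}$ as $\delta\to0$.

Next we couple $G$ with $z$. Define the linear map $\Xi:\mathcal Z\to\mathcal H$ and the number $\varrho$ by
$$\Xi z=\sum_{l\ge\kappa}\frac1{l!}\nabla^{l+1}\varphi(m)[u^{\otimes l}\otimes z],\qquad\varrho=\sum_{l\ge\kappa}\frac{\xi^{(l+1)}(q_s)}{l!}(q-q_s)^l .$$
The vectors $m,u,z$ are orthogonal. Differentiating the kernel shows that the summands of $\Xi z$ are orthogonal, and that
$$\|\Xi z\|^2=\varrho|z|^2,\qquad\langle\Xi z,\varphi(x)\rangle=\varrho\langle z,x\rangle=\varrho\sqrt\delta\,|z| .$$
Let $G$ be $\Xi z/\sqrt\varrho$ plus an independent standard Gaussian vector on the orthogonal complement of the range of $\Xi$. Given $f$, it is standard Gaussian. For every $\Pi$,
$$\mathbb E\big[((I-\Pi)G)(x)\mid f\big]\ge\sqrt{\varrho\delta}\;\mathbb E|z|-\sqrt{\xi(1)/\varrho}\;\mathbb E\big[\|\Pi\,\Xi z\|\mid f\big].\tag{11}$$

We claim that the last term is $o(\sqrt d)$ in probability, uniformly in $\Pi$. Since the series for $\varrho$ converges, it suffices to treat a single $l\ge\kappa$. The map $\nabla^{l+1}\varphi(m)$ has bounded operator norm, because $|m|^2=q_s<1$. Averaging over $z$ therefore gives
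$$\mathbb E_z\big\|\Pi\,\nabla^{l+1}\varphi(m)[u^{\otimes l}\otimes z]\big\|^2\le d\,\langle u^{\otimes l},Nu^{\otimes l}\rangle .$$
Here $N\succeq0$ depends only on $m$ and $\Pi$, with $\|N\|=O(1)$ and $\operatorname{tr}N=O(T/d)=o(d^l)$. Lemmas 8 and 9 prove the claim.

Take $\delta=\nu^2\varrho\chi_0^2$. Then (10) and (11) give, with probability $1-o(1)$,
$$\Lambda(f)\ge\mathrm{OPT}+\nu^2\varrho\chi_0\Big(1-\frac{\chi_0}{2\chi'}\Big)-3\eta .$$
As $\beta_1\to1$, the middle term is $(\beta_1-1)\varrho\chi_0(1+o(1))$. First choose $q$ so that $\varrho\chi_0>c$ in the limit $q_s\to q_*$. Then choose $\beta_1$, and finally take $\eta$ small and $s$ large. ∎

**Proof of Theorem 2.** Fix $c<c'<c_\kappa$, and take $\beta_1\in(1,\beta_0)$ as in Lemma 10 for $c'$. Given $\mathcal F_t$, the function $\mu_t+\beta_1g$ has the law of $f+\nu g$. Since $C_t\succeq I-\Pi_t$, (F2) gives
$$\Phi_t(\beta_1)\ge\mathbb E[\Lambda(f)\mid\mathcal F_t].$$
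As $\Lambda(f)\ge\max\bar f$, the shortfall in Lemma 10 tends to zero in mean. By Doob's inequality, with probability $1-o(1)$ and for all $t$,
$$\Phi_t(\beta_1)\ge\mathrm{OPT}+(\beta_1-1)c'-o(1),\qquad\Phi_t(1)=\mathrm{OPT}+o(1).$$

For a query $x$ of batch $t+1$ with draw $g$, let $H(y)=\max(\bar\mu_t+y\bar g)$. By (F1), the two estimates above hold for $H(\beta_1)$ and $H(1)$, simultaneously for all queries. The function $H$ is convex, and $\bar g(x)$ is a subgradient of it at $\beta_{t+1}\ge\beta_1$. Therefore
$$\bar g(x)\ge\frac{H(\beta_1)-H(1)}{\beta_1-1}\ge c'-o(1),\qquad\bar\mu_t(x)\le H(1)-\bar g(x)\le\mathrm{OPT}-c'+o(1).$$
The regret bound follows from (F1).

It remains to bound $c_\kappa$ for (1). The series defining $c_\kappa$ is $\xi'(q)$ minus its Taylor terms of order $l<\kappa$ at $q_*$. Since $(1+1/\kappa)^l\le e$, those terms sum to at most
$$e\,\xi'\Big(1-\frac{1-q_*}{\kappa+1}\Big)\le C\sqrt\kappa .$$
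Take $q=1-b/\kappa$ with a small constant $b>0$. Then $\xi'(q)\ge2C\sqrt\kappa$ and $\xi''(q)=O(\kappa^{3/2})$. Hence $c_\kappa=\Omega(\kappa^{-1/4})$. ∎

## Appendix E. Proof of Theorem 3

Let there be at most $k$ batches, and work on the event of Lemma 4 with a small $\eta$. For a fixed draw $g$, the value of $\mu_t$ at the maximizer of $\mu_t+\beta g$ is nonincreasing in $\beta$. So it suffices to bound $\bar\mu_t(x)$ for the maximizer $x$ of $\mu_t+g$.

Let $m_t=\pi_{V_t}x$. By (b), (d) and (F1), simultaneously for all draws,
$$\bar\mu_t(m_t)+U(|m_t|^2,r_t(m_t))\ge\Phi_t(1)-O(\eta)\ge\mathrm{OPT}-O(\eta).$$

We trace this center backwards. For $i=t,\ldots,1$, put
$$m_{i-1}=\pi_{W_i}m_i,\qquad\Delta_i=v_i(m_{i-1})-v_{i-1}(m_{i-1}).$$
Let $q_i=|m_i|^2$ and $\delta_i=q_i-q_{i-1}$, with $q_{-1}=0$ and $\Delta_0=0$. By (b),
$$\sum_{j\le i}\Delta_j=v_i(m_{i-1})+O(\eta^2)\le\xi'(q_{i-1})+O(\eta^2).$$
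After lowering each $\Delta_i$ by at most $O(\eta^2)$, the pairs $(\Delta_i,\delta_i)$ thus form a sequence of moves from $(0,a_1)$ to some $(q_t,r)$. By (b), (c) and Lemma 1,
$$\bar\mu_t(x)\le\sum_i\sqrt{\Delta_i\delta_i}+O(\eta),\qquad\sum_i\sqrt{\Delta_i\delta_i}+U(q_t,r)\ge\mathrm{OPT}-O(\eta).\tag{12}$$

Sum (3) over these moves with $\omega=\omega_*$. Use $J_{\omega_*}(0,a_1)=\mathrm{OPT}$, $U\le J_{\omega_*}$, and $\frac12(\Delta\omega+\delta/\omega)\ge\sqrt{\Delta\delta}$. The second inequality in (12) then gives
$$\sum_{i=0}^t\int_{q_{i-1}}^{q_i}\Big(\frac1{\omega_*(y)}-\frac1{\omega_*(q_{i-1})}\Big)dy=O(\eta).$$
Every term is nonnegative, there are at most $k+1$ terms, and $1/\omega_*$ is strictly increasing on $[q_*,1)$. Hence $q_t\le q_*+o_\eta(1)$.

By the first inequality in (12) and the Cauchy–Schwarz inequality,
$$\bar\mu_t(x)\le\sqrt{q_t\,\xi'(q_t)}+O(\eta)\le E_*+o_\eta(1).$$
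Apply (F1) and let $\eta\to0$. ∎
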